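# Ordered Subsets EM and the Direction of Camera Rotation

Claude

*Autonomous unpublished manuscript*

Abstract— **We ask whether it matters which way the camera turns when ordered subsets EM (OS-EM) processes one view at a time, in order of acquisition. We assume exact data from a positive image, and a view matrix that has full row rank and is Lipschitz in the angle. As the number of views grows, a revolution tends to an invertible map on the images fitting the first view, and the opposite revolution tends to its inverse. We compute the determinant of this map at the true image.**

**For the linear interpolation projector on a disc of pixels, with uniform attenuation of any positive strength, we deduce that failure is typical. For almost every true image, once there are sufficiently many views, there is a direction of rotation in which OS-EM fails to recover the image from almost every start. For weak attenuation, the critical number of views is of the order of the reciprocal of the attenuation coefficient. In a five pixel example the true image attracts in one direction and repels in the other.**

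Keywords— **OS-EM algorithm, SPECT, attenuation, subset order, geometric phase.**

## I. Background

Hudson and Larkin [1] accelerated the EM algorithm of Shepp and Vardi [2] by applying it to subsets of the projection data in turn. They treated the order of the subsets as a free choice, and suggested that in single photon emission tomography (SPECT) each view could be processed as it is recorded. A rotating camera offers two such orders, clockwise and anticlockwise. Can the choice between them decide whether the algorithm converges?

The convergence proof in [1] requires exact data and balanced subsets; see [3] for a version in function spaces. Attenuation destroys the balance of single views. Byrne [4] pointed out that OS-EM can fail without balance, and gave a rescaled algorithm that converges on consistent data for any subsets. Instability caused by an unmatched backprojector is also known [5]. We know of no earlier proof that failure on exact data is typical for a standard projector, or that it depends on the direction of rotation.

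Consecutive views have long been known to make the algebraic reconstruction technique slow [6], [7]. Sun and Ye [8] and Gaitonde and Mossel [9] give worst case bounds for cyclic projection methods. Those results concern projections that are orthogonal in one fixed inner product, so that no order can cause divergence.

Our method takes three ideas from physics. A slowly moving projection transports vectors (Kato [10]). Closely spaced orthogonal projections do so almost without loss (Aharonov and Vardi [11]). Without self-adjointness, transport around a loop can change amplitudes (Garrison and Wright [12]). We establish a nonlinear version for OS-EM, compute the change of volume, and prove that in a standard SPECT model it is almost never zero.

Section II defines the algorithm and the model. Section III describes one revolution. Section IV gives the results on failure. Section V contains two examples, and Section VI discusses limitations. Formal statements and proofs are in the Appendix.

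## II. OS-EM in Order of Acquisition

Let $A(\theta)=(a_{tj}(\theta))$ be the $T\times J$ projection matrix of the view at angle $\theta$. We assume that it is Lipschitz in $\theta$ and has rank $T<J$. The sensitivity of this view to pixel $j$ is $s_j(\theta)=\sum_t a_{tj}(\theta)>0$. The data are exact, so $y(\theta)=A(\theta)x^*$ for an image $x^*>0$. The sub-iteration of [1] for this view is

$$F_\theta(x)_j=\frac{x_j}{s_j(\theta)}\sum_t\frac{a_{tj}(\theta)\,y_t(\theta)}{(A(\theta)x)_t}. \tag{1}$$

With $n$ views put $h=2\pi/n$. The algorithm applies $F_0$ to a positive starting image, and then repeats the *revolution*

$$\Phi_n^\pm=F_{\pm nh}\circ\cdots\circ F_{\pm 2h}\circ F_{\pm h}.$$

The sign is $+$ for anticlockwise rotation and $-$ for clockwise rotation. Denote by $M_n^\pm$ the derivative of $\Phi_n^\pm$ at $x^*$.

Examples:

1. *Attenuated projector*: Pixel $j$ has centre $z_j$. The detector coordinate is measured along $e_\theta=(\cos\theta,\sin\theta)$, and photons travel along $f_\theta=(-\sin\theta,\cos\theta)$. Given geometric weights $p_{tj}(\theta)\ge0$ with unit column sums and an attenuation map $\nu$, set
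$$a_{tj}=p_{tj}\exp(-m_j),\qquad m_j(\theta)=\int_0^\infty\nu(z_j+rf_\theta)\,dr.$$
Then $s_j=\exp(-m_j)$.

2. *Disc model*: In Example 1, let the $z_j$ be all points of $\mathbb Z^2$ with $|z_j|\le R$, where $R\ge1$ is an integer. The bins are $t=-R,\dots,R$, and the weights are those of linear interpolation:
$$p_{tj}(\theta)=\max(0,\,1-|z_j\cdot e_\theta-t|).$$
The body is a concentric disc of radius $L>R$ with constant attenuation coefficient $\mu$. Thus
$$m_j(\theta)=\mu\Big(\sqrt{L^2-(z_j\cdot e_\theta)^2}-z_j\cdot f_\theta\Big). \tag{2}$$

Notes:

a. The disc model satisfies the rank condition at every angle (Lemma 2). With enough views, $x^*$ is the only image fitting its data (Lemma 3).

b. With balanced views the direction has no effect on the local rate. The linearised sub-iterations are then self-adjoint in a common inner product, so $M_n^+$ and $M_n^-$ have the same eigenvalues.

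## III. The Effect of One Revolution

When views are closely spaced, the estimate stays close to the images that fit the current view. Write

$$D=\operatorname{diag}\big(x_j/s_j(\theta)\big),\qquad \Gamma(\theta,x)=DA^\top(ADA^\top)^{-1}.$$

Start from an image that fits view $0$. Proposition 1 shows that, as $n\to\infty$, the estimates follow the equation

$$x'=-\Gamma(\theta,x)\,A'(\theta)\,(x-x^*), \tag{3}$$

where a prime denotes $d/d\theta$. Clockwise rotation solves the same equation backwards. In the limit, a revolution in one direction therefore undoes a revolution in the other.

Measure error by

$$K_\theta(x)=\sum_j s_j(\theta)\,d_j(x),\qquad d_j(x)=x_j^*\log\frac{x_j^*}{x_j}-x_j^*+x_j.$$

Along these solutions,

$$\frac{d}{d\theta}K_\theta(x(\theta))=\sum_j s_j'(\theta)\,d_j(x(\theta)). \tag{4}$$

Without attenuation the right side vanishes, and a whole revolution improves the error by only $O(1/n)$. With attenuation the error can move either way.

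Let $U$ be the derivative at $x^*$ of the limiting anticlockwise revolution. Define the *leverage* of pixel $j$ in view $\theta$ by

$$\ell_j(\theta)=\big(\Gamma(\theta,x^*)A(\theta)\big)_{jj}\in[0,1].$$

Proposition 2 shows that

$$\log|\det U|=\chi(x^*):=-\frac12\sum_j\int_0^{2\pi}\ell_j(\theta)\,\frac{s_j'(\theta)}{s_j(\theta)}\,d\theta. \tag{5}$$

We call $\chi$ the *handedness* of the image. The clockwise revolution has derivative $U^{-1}$. Unless $\chi=0$, one direction therefore expands volume near the true image, and this persists for all large $n$.

## IV. Failure under Attenuation

Our main result is Proposition 3. *In the disc model, for every grid size and every $\mu>0$, almost every image has nonzero handedness.* For such an image and all sufficiently large $n$, OS-EM run in the direction given by the sign of $\chi$ does not converge to $x^*$ from almost any start. Since $x^*$ is the only solution, the fitted projections do not converge to the data either.

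Reflection of the image reverses the sign of $\chi$. With enough views, a camera that always turns the same way thus fails on at least one member of almost every mirror pair.

The worst case does not disappear as the grid is refined. For each direction there is an open set of images for which, when $n$ is large, some small errors grow by a factor exceeding

$$\exp\!\Big(\frac{\mu R^2}{430\,L}\Big) \tag{6}$$

per revolution. This depends only on $\mu R$ and $R/L$, which do not involve the pixel size.

Proposition 4 locates the transition in the disc model when attenuation is weak. For almost every image there are positive constants $n_0,c,C$ such that both directions converge locally for $n_0\le n\le c/\mu$, and one direction fails for $n\ge C/\mu$. The same views in bit-reversed order converge locally for every power of two $n\ge n_0$. The failure is therefore caused by the order.

Linear interpolation is not essential. Proposition 5 gives instability, for almost every image and generic smooth attenuation, with any projector of Example 1 that meets our assumptions and whose unattenuated null space varies with the angle.

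## V. Two Examples

The smallest disc model, $R=1$, has a central pixel and four arms. Suppose that the centre is very bright, and that the activities of the north, east, south and west pixels increase steeply in that order. For large $n$, the true image is then attracting under clockwise rotation and repelling under anticlockwise rotation. For some other images, with weak attenuation, both directions are unstable. Proposition 6 proves both statements.

The second example has no pixels and can be solved without linearising. With ideal collimation, a sub-iteration multiplies the image along each ray by the ratio of the measured to the fitted ray sum. Take

$$x^*(z)=\exp(-z^\top\Lambda z/2),\qquad \nu(z)=\nu_0+g\cdot z.$$

This is an idealisation, since $\nu$ becomes negative far from the source.

Put $Q=f_\theta^\top\Lambda f_\theta$ and $\gamma=g\cdot f_\theta$, and assume $|\gamma|<Q$. On the ray $z=ue_\theta+rf_\theta$, the attenuation factor is proportional to $\exp\{\nu_0r+(g\cdot e_\theta)ur+\gamma r^2/2\}$. The attenuated activity is thus Gaussian in $r$. Its variance is $1/(Q-\gamma)$, and its mean is affine in $u$ with slope

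$$b(\theta)=\frac{Q'/2-\gamma'}{Q-\gamma}.$$

Start from a displaced copy of the source, $x^*(z)\exp(w\cdot z+w_0)$. A sub-iteration preserves this form. It replaces $w$ by $(w\cdot f_\theta)(f_\theta-b\,e_\theta)$, and $w_0$ by a number that tends to zero with $w$. After view $0$, each revolution therefore multiplies $w$ by exactly

$$\prod_{k=1}^{n}\big(\cos h\pm b(kh)\sin h\big),$$

which tends to $\exp(\pm\int_0^{2\pi}b)$.

Take $\Lambda=\operatorname{diag}(\lambda_1,\lambda_2)$ with $\lambda_1>\lambda_2>0$, and $g=(\epsilon,\epsilon)$. Then

$$\int_0^{2\pi}b=-\frac12\int_0^{2\pi}\frac{\gamma'}{Q-\gamma}=\frac{\epsilon^2}{2}\int_0^{2\pi}\frac{\cos2\theta}{Q^2}\,d\theta+O(\epsilon^3).$$

The last integral is positive, because $Q$ is a decreasing function of $\cos2\theta$. So for small $\epsilon>0$ and large $n$, clockwise processing recovers the source. Anticlockwise processing carries it off to infinity geometrically, provided that $w\cdot f_0\ne0$ initially.

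## VI. Discussion

Hudson and Larkin observed that the useful number of subsets is limited, and named attenuation among the relevant factors. For processing in order of acquisition, our results give such a limit even without noise. Finer subdivision weakens the damping in a revolution, which is of order $1/n$. The change of volume produced by attenuation does not weaken, and eventually dominates.

The number of views required depends on the image and the grid. We have not estimated it for clinical systems, and we report no simulations. The images used for (6) have very high contrast, although the statement about almost every image places no restriction on contrast. The statement about almost every start does not single out the uniform one.

The simulations in [1] use opposed pairs of views in a scattered order, and are not affected by our results. We leave open whether opposed pairs fail in order of acquisition, and whether on large grids both directions are typically unstable.

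## References

[1] H.M. Hudson and R.S. Larkin, "Accelerated image reconstruction using ordered subsets of projection data", *IEEE Trans. Med. Imaging*, vol. 13, pp. 601–609, 1994.

[2] L.A. Shepp and Y. Vardi, "Maximum likelihood reconstruction for emission tomography", *IEEE Trans. Med. Imaging*, vol. 1, pp. 113–122, 1982.

[3] M. Haltmeier, A. Leitão and E. Resmerita, "On regularization methods of EM-Kaczmarz type", arXiv:0810.3619.

[4] C.L. Byrne, "Accelerating the EMML algorithm and related iterative algorithms by rescaled block-iterative methods", *IEEE Trans. Image Processing*, vol. 7, pp. 100–109, 1998.

[5] G.L. Zeng and G.T. Gullberg, "Unmatched projector/backprojector pairs in an iterative reconstruction algorithm", *IEEE Trans. Med. Imaging*, vol. 19, pp. 548–555, 2000.

[6] F. Natterer, *The Mathematics of Computerized Tomography*, Wiley, 1986.

[7] G.T. Herman and L.B. Meyer, "Algebraic reconstruction techniques can be made computationally efficient", *IEEE Trans. Med. Imaging*, vol. 12, pp. 600–609, 1993.

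[8] R. Sun and Y. Ye, "Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version", arXiv:1604.07130.

[9] J. Gaitonde and E. Mossel, "Comparison theorems for the mixing times of systematic and random scan dynamics", arXiv:2410.11136.

[10] T. Kato, "On the adiabatic theorem of quantum mechanics", *J. Phys. Soc. Japan*, vol. 5, pp. 435–439, 1950.

[11] Y. Aharonov and M. Vardi, "Meaning of an individual 'Feynman path'", *Phys. Rev. D*, vol. 21, pp. 2235–2240, 1980.

[12] J.C. Garrison and E.M. Wright, "Complex geometrical phases for dissipative systems", *Phys. Lett. A*, vol. 128, pp. 177–181, 1988.

## Appendix

### Proofs for exact projections

**Assumptions**

(A1) $A(\theta)$ is non-negative, $2\pi$-periodic and Lipschitz. For every $\theta$ it has rank $T<J$ and positive column sums.

(A2) $y(\theta)=A(\theta)x^*$ with $x^*>0$.

(A3) Each column of $A(0)$ has exactly one nonzero entry.

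We assume (A1) and (A2) throughout, and (A3) only where stated. It says that the first view is aligned with the grid, as it is in the disc model. Put

$$\mathcal X=\{x>0:A(0)x=y(0)\},\qquad \mathcal N=\ker A(0).$$

Derivatives in $\theta$ exist almost everywhere and are bounded. The letters $c,C$ denote positive constants independent of $n$.

**Lemma 1** (One sub-iteration). Fix $\theta$ and $x>0$, and let $\hat y=Ax$ and $\hat Y=\operatorname{diag}(\hat y)$.

1. $F_\theta(x)-x=-DA^\top\hat Y^{-1}A(x-x^*)$.
2. As quadratic forms, $A^\top\hat Y^{-1}A\le D^{-1}$ and $0<ADA^\top\le\hat Y$.
3. $K_\theta(F_\theta(x))\le K_\theta(x)$.

*Proof:* Part 1 restates (1). By the Cauchy–Schwarz inequality, $(Av)_t^2\le\hat y_t\sum_ja_{tj}v_j^2/x_j$. Hence $\|\hat Y^{-1/2}AD^{1/2}\|\le1$, which with the rank condition gives part 2. Jensen's inequality, used as in [1], gives

$$K_\theta(x)-K_\theta(F_\theta(x))\ge\sum_t\{y_t\log(y_t/\hat y_t)-y_t+\hat y_t\}\ge0.\qquad■$$

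**Proposition 1:** For $x^0\in\mathcal X$, equation (3) with $x(0)=x^0$ has a unique positive solution for all real $\theta$. It satisfies $A(\theta)x(\theta)=y(\theta)$ and (4). The map $\Phi:x^0\mapsto x(2\pi)$ is a bijection of $\mathcal X$. Uniformly on compact subsets of $\mathcal X$,

$$\Phi_n^\pm=\Phi^{\pm1}+O(1/n).$$

*Proof:* The right side of (3) is locally Lipschitz in $x$, uniformly in $\theta$. Since $A\Gamma=I$, the vector $A(x-x^*)$ is constant along solutions, and so is zero. Next,

$$\frac{d}{d\theta}K_\theta(x)=\sum_js_j'd_j+(x-x^*)^\top D^{-1}x'.$$

The last term vanishes because $D^{-1}x'$ lies in the range of $A^\top$. This proves (4).

By (4), $K_\theta(x(\theta))$ is bounded on bounded intervals. Its sublevel sets are compact subsets of the open orthant, so the solution exists for all $\theta$. By periodicity, $x(-2\pi)=\Phi^{-1}(x^0)$.

Now let $\theta_k=\pm kh$, $A_k=A(\theta_k)$ and $x^k=F_{\theta_k}(x^{k-1})$. We have $K_{\theta_k}\le(1+Ch)K_{\theta_{k-1}}$. By Lemma 1, the images $x^0,\dots,x^n$ therefore lie in a compact subset of the open orthant that does not depend on $n$. Define the residuals after and before step $k$:

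$$r_k=A_k(x^k-x^*),\qquad \tilde r_k=A_k(x^{k-1}-x^*)=r_{k-1}+O(h).$$

Lemma 1 gives $r_k=(I-A_kDA_k^\top\hat Y^{-1})\tilde r_k$, where $\hat y=y(\theta_k)+\tilde r_k$. By part 2 and compactness, this matrix contracts the norm with weights $1/\hat y_t$ by a fixed factor $q<1$. Writing $|r|_k^2=\sum_tr_t^2/y_t(\theta_k)$, we obtain

$$|r_k|_k\le q\,(1+C|\tilde r_k|_k)\,|\tilde r_k|_k,\qquad |\tilde r_k|_k\le|r_{k-1}|_{k-1}+Ch. \tag{7}$$

Since $r_0=0$, induction gives $r_k=O(h)$ for small $h$. Hence also $x^k-x^{k-1}=O(h)$.

Put $\Gamma_k=\Gamma(\theta_k,x^{k-1})$. The increment $x^k-x^{k-1}$ lies in the range of $DA_k^\top$, so it is fixed by $\Gamma_kA_k$. Thus

$$x^k-x^{k-1}=\Gamma_k(r_k-r_{k-1})-\Gamma_k(A_k-A_{k-1})(x^{k-1}-x^*). \tag{8}$$

Summation by parts gives

$$\sum_{i\le k}\Gamma_i(r_i-r_{i-1})=\Gamma_kr_k-\Gamma_1r_0-\sum_{i<k}(\Gamma_{i+1}-\Gamma_i)r_i. \tag{9}$$

This is $O(h)$, because $\Gamma_{i+1}-\Gamma_i=O(h)$.

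Up to $O(h^2)$, the last term of (8) is the integral of the right side of (3) from $\theta_{k-1}$ to $\theta_k$, with $x$ held at $x^{k-1}$. The step function formed from the $x^k$ therefore satisfies the integral form of (3) up to $O(h)$. Gronwall's inequality completes the proof. ■

Let $U:\mathcal N\to\mathcal N$ be the time $2\pi$ map of the linearised equation

$$v'=-\Gamma(\theta,x^*)A'(\theta)v, \tag{10}$$

and let $\Pi_\theta=I-\Gamma(\theta,x^*)A(\theta)$. This is the projection onto $\ker A(\theta)$ that is orthogonal for the norm

$$\|v\|_\theta^2=\sum_js_j(\theta)v_j^2/x_j^*.$$

**Proposition 2:** $M_n^\pm=U^{\pm1}\Pi_0+O(1/n)$, and (5) holds.

*Proof:* From now on $D$ is evaluated at $x^*$, and $Y=\operatorname{diag}(y)$. The linearised sub-iteration is

$$v^k=(I-DA_k^\top Y^{-1}A_k)v^{k-1}.$$

By Lemma 1, this matrix is self-adjoint for $\|\cdot\|_{\theta_k}$ and has spectrum in $[0,1]$. Hence

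$$\|v^k\|_{\theta_k}^2\le\|v^{k-1}\|_{\theta_k}^2-|A_kv^{k-1}|_k^2. \tag{11}$$

Successive norms differ by a factor $1+O(h)$. So for $|v^0|\le1$, the vectors $v^0,\dots,v^n$ are uniformly bounded.

Repeat the preceding proof with $v^k$ in place of $x^k-x^*$. Now (7) holds without the factor $1+C|\tilde r_k|_k$, so $r_k=O(q^k+h)$. The sum (9) equals $-\Gamma(0,x^*)A(0)v^0+O(q^k+h)$. The integral form of (10), with initial value $\Pi_0v^0$, thus holds with an error $O(q^k+h)$ at step $k$. This error has integral $O(h)$, and is $O(h)$ at $k=n$. Gronwall's inequality gives the first claim.

Let the columns of $V(\theta)$ solve (10), starting from a basis of $\mathcal N$. Then $AV=0$, and so $V^\top D^{-1}V'=0$. Put $G=V^\top D^{-1}V$ and $S=\operatorname{diag}(s_j'/s_j)$. We have $G'=V^\top D^{-1}SV$ and $\Pi_\theta=VG^{-1}V^\top D^{-1}$. Therefore

$$(\log\det G)'=\operatorname{tr}(\Pi_\theta S)=\sum_j(1-\ell_j)\,s_j'/s_j.$$

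Finally, $\det G(2\pi)=(\det U)^2\det G(0)$, and each $s_j'/s_j$ integrates to zero. This gives (5). ■

Call a direction *unstable* if the corresponding $M_n^\pm$ has an eigenvalue of modulus greater than one. Say that it *fails* if, in addition, for Lebesgue almost every positive starting image the estimates after successive revolutions do not converge to $x^*$.

**Corollary 2.1:** If $\pm\chi(x^*)>0$, the direction $\pm$ is unstable for all large $n$. Under (A3), a direction fails whenever $|\det(M_n^\pm|_{\mathcal N})|>1$. In particular, it fails for all large $n$ if $\pm\chi(x^*)>0$.

*Proof:* The first claim follows from Proposition 2 and continuity of eigenvalues.

Under (A3), $F_0$ rescales the pixels on each ray to fit that ray. The orthant is thereby diffeomorphic to $\mathcal X\times(0,\infty)^T$, with $F_0$ the projection onto $\mathcal X$. So $\Phi_n^\pm$ restricts to an analytic map $\Psi$ of the convex set $\mathcal X$ into itself. It suffices to show that the basin of $x^*$ is null in $\mathcal X$.

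Choose a ball $B$ about $x^*$ in $\mathcal X$ on which $\Psi$ is injective, with Jacobian determinant of modulus at least $1+\eta>1$. Let $Z$ be the set of points whose forward orbits stay in $B$. Since $\Psi(Z)\subset Z$, we have $(1+\eta)\operatorname{vol}Z\le\operatorname{vol}Z$, so $Z$ is null.

The Jacobian determinant is analytic and not identically zero, so it vanishes only on a null set. Preimages of null sets under $\Psi$ are therefore null. The basin lies in $\bigcup_k\Psi^{-k}(Z)$, and is null. ■

We now turn to the disc model. Its *rim* consists of the pixels $(a,b)$ for which $(|a|+1,|b|+1)$ is not a pixel. In the closed first quadrant, the rim has one point on each diagonal $a-b=i$, for $|i|\le R$. The points on consecutive diagonals are a unit step apart.

The *skeleton* is the rim together with the pixels on the two axes. It is connected by unit steps and has fewer than $12R$ pixels.

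**Lemma 2** (Rank). In the disc model, the columns belonging to the skeleton have rank $T=2R+1$ at every angle. Hence (A1) and (A3) hold.

*Proof:* We must show that a continuous piecewise linear function on $[-R,R]$, with integer knots, is zero if it vanishes at the projections $z\cdot e_\theta$ of the skeleton. By symmetry take $0\le\theta\le\pi/4$. For $\theta=0$ every knot is a projection, so let $\theta>0$.

We first find a rim point with $z\cdot e_\theta>R-1$. If $R\cos\theta>R-1$, take $z=(R,0)$. Otherwise $\cos\theta\le1-1/R$. Put $b=\lfloor R\sin\theta\rfloor$ and $w=(\sqrt{R^2-b^2},b)$. Both $w$ and $Re_\theta$ lie on the arc of angles $[0,\pi/4]$, where the horizontal coordinate varies no faster than the vertical. Thus $|w-Re_\theta|^2<2$, and

$$w\cdot e_\theta=R-\frac{|w-Re_\theta|^2}{2R}>R-\frac1R.$$

The rim point $z=(\lfloor w_1\rfloor,b)$ then has $z\cdot e_\theta>w\cdot e_\theta-\cos\theta>R-1$.

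Walk in the skeleton from the origin to $z$. Each step changes the projection by less than one, so every open interval $(t,t+1)$ with $0\le t<R$ contains a projection. The function vanishes at $0$, and hence successively on each of these intervals. The negative side is symmetric. ■

**Lemma 3** (Uniqueness). In the disc model with $\mu\ge0$, there are $n_0$ and $c>0$ such that

$$\max_k|A(\theta+2\pi k/n)v|\ge c|v|$$

for all $v$, all $\theta$ and all $n\ge n_0$. The constants are uniform for bounded $\mu$.

*Proof:* By compactness and the Lipschitz property, it suffices to show that $v=0$ if $A(\theta)v=0$ for every $\theta$. For integers $t$, linear interpolation reproduces $u\mapsto(u-t)_+$. Hence, for all $\theta$,

$$\sum_jv_js_j(\theta)(z_j\cdot e_\theta-t)_+=0. \tag{12}$$

Suppose $|z_j|^2\notin\{0,1,2,5\}$. Then there is $t\in\{1,2\}$ with $t<|z_j|$ such that $|z_j|^2-t^2$ is not a square. Indeed, for $|z_j|^2=4$ take $t=1$, and otherwise note that the only squares differing by 3 are 1 and 4.

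Choose $\theta$ with $z_j\cdot e_\theta=t$. Then $z_j\cdot f_\theta$ is irrational. No other lattice point lies on the line $z\cdot e_\theta=t$, since otherwise $f_\theta$ would be parallel to an integer vector and $(z_j\cdot f_\theta)/t$ would be rational. At this angle only the $j$th term of (12) can have a corner, and it has one unless $v_j=0$. So $v_j=0$.

Now treat the pixels with $|z_j|^2=5,2,1$ in that order. Take $e_\theta=z_j/|z_j|$ and $t=2,1,0$ respectively. In each case (12) reduces to the $j$th term, so $v_j=0$. Only the origin remains, and its column is nonzero. ■

**Proposition 3:** Consider the disc model with $R\ge1$, $L>R$ and $\mu>0$.

1. For almost every $x^*>0$ we have $\chi(x^*)\ne0$. The direction given by its sign fails for all sufficiently large $n$.
2. For each direction there is a nonempty open set of images for which, for all sufficiently large $n$, the spectral radius of $M_n^\pm$ exceeds (6).

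*Proof:* Here $\chi=\frac12\sum_j\int_0^{2\pi}\ell_jm_j'\,d\theta$. The leverage $\ell_j$ is the derivative of $\log\det(ADA^\top)$ with respect to $\log x_j^*$. By the Cauchy–Binet formula,

$$\ell_j=\frac{\sum_{I\ni j}\omega_I}{\sum_I\omega_I},\qquad \omega_I=\det(P_I)^2\prod_{i\in I}x_i^*s_i, \tag{13}$$

where $I$ runs over sets of $T$ columns of $P=(p_{tj})$. The denominator is bounded away from zero, uniformly in $\theta$, on a complex neighbourhood of each positive image. So $\chi$ is analytic in $x^*$, and part 1 will follow from Corollary 2.1 if $\chi$ is not identically zero.

List the pixels in some order, give the $i$th the activity $\epsilon^i$, and let $\epsilon\to0$. For each $\theta$, the dominant term in (13) is the basis with the least sum of positions in the list. This basis is unique, and is the greedy one: it selects each column that is not in the span of its predecessors. By bounded convergence,

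$$\chi\longrightarrow\frac12\int_0^{2\pi}\sum_{j\text{ selected at }\theta}m_j'(\theta)\,d\theta. \tag{14}$$

Let $E_i=(i,0)$ and $N_i=(0,i)$. Compare the two lists that begin

$$0,E_1,\dots,E_R,N_1,\dots,N_R\qquad\text{and}\qquad 0,N_1,\dots,N_R,E_1,\dots,E_R$$

and continue identically. The later pixels are selected identically in both. When $e_\theta$ is in the second or fourth quadrant, the two arms project to opposite sides of bin $0$, and the whole selections agree.

Let $0<\theta<\pi/2$. By induction on $i$, the columns of $0,E_1,\dots,E_i$ span the coordinate vectors of bins $0,\dots,\lceil i\cos\theta\rceil$. The same holds for the other arm, with $\sin\theta$. Put

$$B=\min(\lceil R\cos\theta\rceil,\lceil R\sin\theta\rceil).$$

The selections differ only in that, for each bin $b=1,\dots,B$, the first list selects a pixel $E_i$ and the second a pixel $N_{i'}$. Both $i$ and $i'$ are at least $b$. The selections at $\theta+\pi$ are those at $\theta$.

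By (2),

$$m_j(\theta)+m_j(\theta+\pi)=2\mu\sqrt{L^2-(z_j\cdot e_\theta)^2}.$$

On $(0,\pi/2)$, the derivative of this expression is at least $2\mu i^2\sin\theta\cos\theta/L$ for $E_i$. For $N_i$ it is at most the negative of this quantity. Using $\sum_{b\le B}b^2\ge B^3/3$, the two limits (14) differ by at least

$$\frac{2\mu R^3}{3L}\int_0^{\pi/2}\sin\theta\cos\theta\,\min(\sin\theta,\cos\theta)^3\,d\theta=\frac{\mu R^3}{15\sqrt2\,L}. \tag{15}$$

They cannot both vanish, which proves part 1.

By Lemma 2, the same argument applies to the skeleton alone. It gives an image on the skeleton with $|\chi|>\mu R^3/(43L)$. Give every other pixel the activity $\delta$. By Lemma 2 again, $\Gamma$, $U$ and $\chi$ extend continuously to $\delta=0$.

At $\delta=0$ the rows of $\Gamma$ off the skeleton vanish. The range of $U-I$ then consists of vectors in $\mathcal N$ supported on the skeleton, and has dimension less than $10R$. So fewer than $10R$ eigenvalues of $U$ differ from 1. By (5), $U$ or $U^{-1}$ has an eigenvalue whose modulus exceeds (6). This persists for small $\delta>0$, for nearby images and, by Proposition 2, for large $n$.

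Finally, the reflection $(a,b)\mapsto(-a,b)$ takes view $\theta$ to view $-\theta$ with the bins reversed. It exchanges the two directions, which gives part 2 for both. ■

**Proposition 4:** Fix $R$ and $L$ in the disc model. For almost every $x^*>0$ there are positive constants $\mu_0,n_0,c,C$ such that the following hold for $0<\mu\le\mu_0$.

1. If $n_0\le n\le c/\mu$, then $x^*$ attracts all nearby images in both directions.
2. If $n\ge C/\mu$, at least one direction fails.
3. If $n\ge n_0$ is a power of two and the views are taken in bit-reversed order, then $x^*$ attracts all nearby images.

*Proof:* Our estimates, including that of Proposition 2, are uniform for $0\le\mu\le1$.

For part 1 we use a standard argument for cyclic projections; see [9]. Let $\mathcal E=\sum_{k=1}^n|A_kv^{k-1}|^2$. Since $|v^k-v^{k-1}|\le C|A_kv^{k-1}|$, the Cauchy–Schwarz inequality gives $|A_kv^0|\le C\sqrt{n\mathcal E}$ for every $k$. By Lemma 3, $\mathcal E\ge c|v^0|^2/n$.

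Successive norms in (11) now differ by a factor $1+O(\mu h)$. Summing (11) gives

$$\|M_n^\pm v^0\|_0^2\le(1+C\mu-c/n)\,\|v^0\|_0^2.$$

This is a strict contraction when $n\mu$ is small.

For part 2, write $\chi=\mu\chi_1(x^*)+O(\mu^2)$, where $\chi_1$ is computed with the leverages at $\mu=0$. The greedy bases do not depend on $\mu$. So (15), divided by $\mu$, shows that the analytic function $\chi_1$ is nonzero almost everywhere. By Proposition 2,

$$\log|\det(M_n^\pm|_{\mathcal N})|=\pm\mu\chi_1(x^*)+O(\mu^2)+O(1/n).$$

For one sign this is positive when $\mu$ is small and $n\mu$ is large. Corollary 2.1 then applies.

For part 3, fix a power of two $n_1$ for which Lemma 3 holds, and take $n_0\ge n_1$. The bit-reversed order splits into blocks of $n_1$ views, each of which is equally spaced around the circle.

At $\mu=0$ all the norms in (11) coincide. A vector whose norm is preserved by a block is annihilated by every view in that block, and so is zero. By compactness, the blocks contract by a fixed factor, whatever their angular position. By continuity they still do so for small $\mu$, independently of $n$. ■

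**Proposition 5:** In Example 1, suppose that the $z_j$ are distinct, that $P(\theta)$ satisfies (A1), and that $\ker P(\theta)$ is not constant. For almost every $x^*>0$ there is a nonzero linear functional $\mathcal L$ on smooth compactly supported functions with the following property. If $\nu\ge0$ and $\mathcal L(\nu)\ne0$, then for all $\epsilon>0$ outside a discrete set, the attenuation map $\epsilon\nu$ makes at least one direction unstable for all sufficiently large $n$.

*Proof:* Let $\ell_j$ denote the leverages without attenuation. Suppose that they are all constant in $\theta$ for a set of images of positive measure. By analyticity this holds for all images. The ratio of the polynomials $\sum_I\omega_I$ at $\theta$ and at $0$ is then independent of the image.

It follows that the squared maximal minors of $P(\theta)$ are a common positive multiple of those of $P(0)$. Continuity fixes their signs, so the minors are proportional and $\ker P(\theta)$ is constant. This is excluded. For almost every image, therefore, some $\ell_j$ is not constant.

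The handedness is analytic in $\epsilon$ and vanishes at $0$. Integrating by parts and using polar coordinates about each $z_j$, its derivative at $0$ is

$$\mathcal L(\nu)=-\frac12\int\nu(w)\sum_j\frac{\ell_j'(\theta_j(w))}{|w-z_j|}\,dw,$$

where $\theta_j(w)$ is the angle at which $f_\theta$ points from $z_j$ to $w$.

If $\ell_j$ is not constant, the $j$th term is essentially unbounded near $z_j$, while the others are bounded there. So $\mathcal L\ne0$. When $\mathcal L(\nu)\ne0$, the zeros of the handedness in $\epsilon$ are isolated, and Corollary 2.1 applies. ■

**Proposition 6:** Consider the disc model with $R=1$.

1. For every $\mu>0$ there is a nonempty open set of images for which, for all sufficiently large $n$, $x^*$ is an attracting fixed point of $\Phi_n^-$ and a repelling fixed point of $\Phi_n^+$ on $\mathcal X$.
2. For every sufficiently small $\mu>0$ there is a nonempty open set of images for which both directions are unstable for all sufficiently large $n$.

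*Proof:* By Proposition 2 and continuity, it suffices to locate the two eigenvalues of $U$ in suitable limiting cases. Let the central activity tend to infinity. Then $(ADA^\top)^{-1}$ tends uniformly to the inverse of its submatrix for bins $\pm1$, padded with zeros. On the four arms, (10) becomes the corresponding equation for those two bins alone.

During a quarter turn, each of these bins sees two pixels. One is *entering*, with weight $p_j=|z_j\cdot e_\theta|$ rising from 0 to 1. The other is *leaving*, with weight falling from 1 to 0. The two pairs evolve independently. The null vector of a pair starts on the entering pixel and ends on the leaving pixel, which next enters the opposite bin.

A null vector thus passes cyclically through the pairs (north, east), (east, south), (south, west) and (west, north), where the entering pixel is named first. The sign $\sigma$ of its bin alternates. So $U$ is diagonal in the north and south coordinates, and these two vectors meet each pair with opposite values of $\sigma$.

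Within a pair, as in the proof of Proposition 2,

$$(\log\|v\|_\theta)'=-\tfrac12\sum_j\pi_jm_j',\qquad \pi_j\propto\frac1{p_j^2s_jx_j^*},\qquad \sum_j\pi_j=1.$$

Put $\kappa=L-\sqrt{L^2-1}$. By (2), $m_j$ changes over the quarter by $\mu(\sigma-\kappa)$ for the entering pixel, and by $\mu(\sigma+\kappa)$ for the leaving pixel. As the ratio of the two activities tends to infinity, $\pi$ concentrates on the fainter pixel.

For part 1, let the activities increase steeply in the order north, east, south, west. The fainter pixel is entering in three pairs and leaving in one, and the terms in $\sigma$ cancel. Both eigenvalues of $U$ therefore tend in modulus to $\exp(\mu\kappa)>1$.

For part 2, give north and east one activity, and give south and west a much larger one. At $\mu=0$ both eigenvalues have modulus 1. We compute the derivatives in $\mu$ of their logarithmic moduli.

For a pair of equal activities, let $\varphi\in[0,\pi/2]$ parametrise the quarter. At $\mu=0$ the entering and leaving pixels have $\pi=\cos^2\varphi$ and $\pi=\sin^2\varphi$. The square root terms of (2) cancel by symmetry, leaving

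$$\int\sum_j\pi_j\,\frac{m_j'}{\mu}\,d\theta=\sigma\int_0^{\pi/2}(\cos^2\varphi\sin\varphi+\sin^2\varphi\cos\varphi)\,d\varphi=\frac{2\sigma}{3}.$$

The two unequal pairs are met in the opposite bin. In the limit of a large ratio they contribute $-\sigma-\kappa$ and $-\sigma+\kappa$. The total is $-2\sigma/3$, so the two derivatives tend to $+1/3$ and $-1/3$.

Fix a ratio for which these derivatives have opposite signs. For small $\mu>0$, both $U$ and $U^{-1}$ then have an eigenvalue of modulus greater than one. ■
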